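\documentclass[letterpaper,oneside,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cZ}{\mathcal{Z}}
\newcommand*{\bP}{\mathbf{P}}
\newcommand*{\bQ}{\mathbf{Q}}
\newcommand*{\bM}{\mathbf{M}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\dist}{\delta}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title{On the Variational Distance of Independent Experiments\\ Queried in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

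\begin{abstract}
  Consider a table of $N \geq q^2$ independent outcomes from a finite
  alphabet, all drawn from $P$ or all drawn from $Q$. We prove that the
  best advantage with which $q$ quantum queries tell these cases apart
  equals the variational distance $\dist(P^{q^2},Q^{q^2})$ up to
  universal constant factors, however small that distance is. For
  independent entries with different distributions, the same holds with
  the $q^2$ most informative entries.

  For identically distributed entries we prove more. The bias of any
  $q$-query algorithm, divided by a known factor of at most $e$, can be
  reproduced \emph{exactly} from $34q^2$ classical samples of the
  unknown distribution. For efficiently samplable distributions, this
  turns an oracle distinguisher into a one-sample distinguisher with
  the optimal loss $O(q^2)$. The simulation extends to exchangeable
  tables. Hence the quantum query speedup of a permutation-invariant
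  partial function is at most quadratic, over any finite alphabet.
\end{abstract}

\section{Preliminaries}

All distributions have finite range, and
$\dist(P,Q) := \frac12 \sum_z |P(z)-Q(z)|$ is their \emph{variational
distance}. A \emph{table} is a function $f$ from
$[N] := \{1,\ldots,N\}$ to a finite set $\cZ$. The \emph{type} of a
table or string records how often each value occurs. A random table is
\emph{exchangeable} if tables of equal type have equal probability.

For a product distribution $\bP = P_1 \times \cdots \times P_N$ on
tables and $S \subseteq [N]$, we write $\bP_S$ for the marginal on $S$.
If all factors equal $P$, we write $P^N$. Given two product
distributions, let
\[
  \Delta_n(\bP,\bQ) := \max_{|S| \leq n} \dist(\bP_S,\bQ_S) \ .
\]
Thus $\Delta_n(P^N,Q^N) = \dist(P^n,Q^n)$ for $n \leq N$. Splitting $S$
into $k$ parts and using the triangle inequality gives
\begin{equation} \label{eq:sub}
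  \Delta_{kn}(\bP,\bQ) \leq k \, \Delta_n(\bP,\bQ) \ .
\end{equation}

A \emph{quantum query} to $f$ is a unitary
$\sum_{x \in [N]} \proj{x} \otimes U_{x,f(x)}$. The first factor is the
\emph{address register}. The unitaries $U_{x,z}$ are chosen by the
algorithm and may change from one query to the next. The \emph{standard
query} $\ket{x,w} \mapsto \ket{x, w \oplus f(x)}$ is of this form, and
two standard queries implement any query. A \emph{$q$-query algorithm}
$\cA$, where $q \geq 1$, alternates $q$ queries with unitaries that do
not depend on $f$, and then measures its output $\cA^f$. We define
\[
  \dist_q(\bP,\bQ)
:=
  \sup_{\cA} \Bigl| \Pr_{f \sim \bP}[\cA^f = 1]
                  - \Pr_{f \sim \bQ}[\cA^f = 1] \Bigr| \ ,
\]
where $\cA$ ranges over the $q$-query algorithms with binary output.
The quantity under the supremum is the \emph{advantage} of $\cA$. The
function $\dist_q$ satisfies the triangle inequality, and
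$\dist_q \leq \dist$.

\section{Main Results and Proofs}

\subsection{Quantum Queries Versus Independent Repetitions}

An observer who reads $n$ entries distinguishes $P^N$ from $Q^N$ with
optimal advantage $\dist(P^n,Q^n)$. This can be close to
$n\,\dist(P,Q)$. Renner~\cite{Ren05} showed that it is at most
$\sqrt{n/(2p)}\,\dist(P,Q)$ if $\min(P(z),Q(z)) \geq p > 0$ wherever
$P(z) \neq Q(z)$. So the growth in $n$ depends on the pair of
distributions. Our first result says that, for every pair, quantum
queries follow the classical curve with $n$ replaced by $q^2$.

\begin{theorem} \label{thm:dist}
  There are universal constants $c, C > 0$ such that, for any product
  distributions $\bP$ and $\bQ$ on tables and any $q \geq 1$,
  \[
    c \, \Delta_{q^2}(\bP,\bQ)
  \leq
    \dist_q(\bP,\bQ)
  \leq
    C \, \Delta_{q^2}(\bP,\bQ) \ .
  \]
  In particular, if $N \geq q^2$, then $\dist_q(P^N,Q^N)$ lies between
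  $c\,\dist(P^{q^2},Q^{q^2})$ and $C\,\dist(P^{q^2},Q^{q^2})$.
\end{theorem}

For repetitions of a single experiment, the upper bound has a much
stronger form. It is realized by one simulator that works for all
distributions at once and has no additive error.

\begin{theorem} \label{thm:sim}
  Let $\cA$ be a $q$-query algorithm, let $m \geq 2$ be an integer, and
  put
  \[
    n := 2qm \ , \qquad
    \gamma := \Bigl(1 + \frac{8}{m-1}\Bigr)^{2q} \ .
  \]
  There is a quantum algorithm $\cB$ that makes no queries, receives a
  classical string in $\cZ^n$, and outputs a value $Y$ and a sign
  $\sigma \in \{-1,1\}$, such that
  \begin{equation} \label{eq:exact}
    \Pr[\cA^f = y] = \gamma \, \E\bigl[\sigma \, \one\{Y=y\}\bigr]
    \qquad \text{for all } y
  \end{equation}
  in each of the following situations.
  \begin{itemize}
  \item[(a)] For some distribution $P$, the table $f$ has distribution
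    $P^N$ and the input of $\cB$ has distribution $P^n$.
  \item[(b)] The table $f$ is exchangeable, $n \leq N$, and the input
    of $\cB$ is $(f(1),\ldots,f(n))$.
  \end{itemize}
  If $\cA$ is a circuit with standard queries, then $\cB$ uses the
  gates of $\cA$ and $\mathrm{poly}(n,\log N,\log|\cZ|)$ further
  operations.\footnote{We allow ideal rotation gates and biased coins.
  With a finite universal gate set, \eqref{eq:exact} holds up to an
  error $\gamma 2^{-s}$, at a cost polynomial in $s$.}
\end{theorem}

If the sign is ignored, \eqref{eq:exact} gives
$\Pr[Y=y] \geq \Pr[\cA^f=y]/\gamma$. So even very rare outputs are
preserved, and the distance between the distributions of $Y$ and
$\cA^f$ is at most $1 - 1/\gamma = O(q^2/n)$.

For binary outputs, take $m = 16q+1$, so that $n \leq 34q^2$ and
$\gamma \leq e$. Let $\cB'$ output $Y$ if $\sigma=1$, and $1-Y$
otherwise. Subtracting the cases $y=1$ and $y=0$ of~\eqref{eq:exact}
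gives
\begin{equation} \label{eq:bias}
  \Pr[\cB' = 1] - \tfrac12
=
  \gamma^{-1} \bigl( \Pr[\cA^f = 1] - \tfrac12 \bigr) \ .
\end{equation}
Consequently, for every $N$,
\begin{equation} \label{eq:iid}
  \dist_q(P^N,Q^N)
\leq
  e \, \dist(P^{34q^2},Q^{34q^2})
\leq
  93 \, q^2 \, \dist(P,Q) \ .
\end{equation}
Under Renner's hypothesis, the middle term is at most
$12\,q\,\dist(P,Q)/\sqrt{p}$. Because $\cB'$ is efficient,
\eqref{eq:iid} also has a computational version.

\begin{corollary} \label{cor:comp}
  Suppose that a circuit with $q$ standard queries distinguishes $P^N$
  from $Q^N$ with advantage $\varepsilon$. Then a quantum algorithm,
  with the overhead stated in Theorem~\ref{thm:sim}, distinguishes
  $34q^2$ classical samples of $P$ from those of $Q$ with advantage at
  least $\varepsilon/e$. If it may also make $34q^2$ calls to samplers
  for $P$ and $Q$, it distinguishes a single sample with advantage at
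  least $\varepsilon/(93q^2)$.
\end{corollary}

\begin{proof}
  The first claim follows from~\eqref{eq:bias}. For the second, place
  the given sample at a uniformly random one of the $n$ input positions
  of $\cB'$. Fill the earlier positions from $P$ and the later ones
  from $Q$. The sum over positions telescopes, so the advantage is
  $\varepsilon/(\gamma n)$.
\end{proof}

The loss $q^2$ cannot be improved. Indeed, let $P$ and $Q$ be binary
with $P(1)=0$ and $Q(1)=\lambda \leq 1/q^2$, and let $N \geq q^2$. One
sample gives advantage at most $\lambda$, while
$\dist_q(P^N,Q^N) = \Omega(q^2\lambda)$ by Theorem~\ref{thm:dist}.

Part~(b) of Theorem~\ref{thm:sim} has a consequence for worst-case
inputs. Let $\mathsf{R}(g)$ and $\mathsf{Q}(g)$ be the randomized and
quantum query complexities of $g$ with error probability $1/3$.

\begin{corollary} \label{cor:sym}
  Let $g$ be a partial Boolean function on $\cZ^N$ whose domain and
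  values are invariant under permutations of the $N$ positions. Then
  $\mathsf{R}(g) = O(\mathsf{Q}(g)^2)$, with a constant independent of
  $N$ and $\cZ$.
\end{corollary}

\begin{proof}
  Let $\cA$ compute $g$ with $q$ queries, and take $n \leq 34q^2$ as
  above. If $N<n$, read the whole input $f$. Otherwise choose a uniform
  permutation $\pi$ and read the first $n$ entries of the exchangeable
  table $f \circ \pi$. A classical algorithm can now sample the output
  of $\cB'$ without further queries. By~\eqref{eq:bias}, this output
  equals $g(f)$ with probability at least $\frac12 + \frac{1}{6e}$. A
  majority vote over a constant number of repetitions finishes the
  proof.
\end{proof}

Grover search shows that the exponent $2$ is optimal. Aaronson and
Ambainis~\cite{AA14} obtained the exponent $7$ for functions that are
also invariant under permutations of $\cZ$, and conjectured the
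exponent $2$. The best earlier bound for general alphabets of which we
are aware is the cubic bound of Chailloux~\cite{Cha19}.

Corollary~\ref{cor:comp} sharpens a theorem of Zhandry~\cite{Zha12},
which underlies the quantum security proofs of several pseudorandom
functions. His simulation from $n$ samples has error $O(q^3/n)$ and
yields one-sample advantage $\Omega(\varepsilon^2/q^3)$. On the
statistical side, Belovs~\cite{Bel19} showed that constant advantage
takes $\Theta(1/d_H)$ queries, where $d_H$ is the Hellinger distance.
Beckmann and Majenz~\cite{BM26} proved the upper bound $8q\,d_H$ on the
advantage. Bounds of order $q^2\lambda$ are known for Bernoulli tables
of density $\lambda$; see~\cite{HRS16}. Neither type of bound is tight
for all pairs when the advantage is small. The upper bound of
Theorem~\ref{thm:dist} combines the two by a truncation, and the lower
bound shows that the result is tight for every pair. The classical
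distance between products was determined up to constants
in~\cite{AKVZ26}. Lemma~\ref{lem:prod} below is an estimate of that
kind.

The proof of Theorem~\ref{thm:sim} borrows several ideas. These are the
compressed oracle~\cite{Zha19,CMSZ19}, the approximation of a
reflection from copies of a state~\cite{LMR14,JLS18}, and the
randomization of a purification. Tang, Wright and Zhandry~\cite{TWZ25}
used the last two to simulate state preparation oracles from
quadratically many copies, with an additive error. Signed mixtures of
channels come from error mitigation~\cite{TBG17}, and were applied to
simulation from copies in~\cite{WKHY25}. The point here is that the
error can be removed entirely with $O(q^2)$ samples. Both corollaries
depend on this.

\subsection{Proof of Theorem~\ref{thm:sim}}

We replace each query by two reflections about a vector that describes
the distribution. We then express each reflection exactly through
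copies of that vector, and obtain the copies from classical samples.

Let $\cH$ be the Hilbert space with orthonormal basis $\ket{z}$,
$z \in \cZ \cup \{\bot\}$. We say that $\varphi \in \cH$ \emph{encodes}
$P$ if, for some real numbers $\theta_z$,
\begin{equation} \label{eq:enc}
  \varphi = \frac{\ket{\bot} - \psi}{\sqrt2} \ ,
  \qquad
  \psi = \sum_{z \in \cZ} e^{\ii\theta_z} \sqrt{P(z)} \, \ket{z} \ .
\end{equation}
The reflection $F_\varphi := I - 2\proj{\varphi}$ then exchanges
$\ket{\bot}$ and $\psi$. The next lemma is the compressed oracle, in
the form that we need.

\begin{lemma} \label{lem:comp}
  For every $q$-query algorithm $\cA$ there is a circuit $\tilde\cA$
  with $2q$ open slots, each acting on the address register and on a
  register $W$ with state space $\cH$, that has the following property.
  If $\varphi_x$ encodes $P_x$ for all $x$, and each slot is filled
  with $\sum_x \proj{x} \otimes F_{\varphi_x}$, then the output of
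  $\tilde\cA$ is distributed as $\cA^f$ for
  $f \sim P_1 \times \cdots \times P_N$.
\end{lemma}

\begin{proof}
  Add registers $W, D_1, \ldots, D_N$, all in the state $\ket{\bot}$,
  and put $U_{x,\bot} := I$. Replace each query by the following steps,
  controlled on the address $x$:
  \begin{enumerate}
  \item swap $W$ and $D_x$;
  \item apply a slot;
  \item apply $U_{x,z}$, controlled on the value $z$ of $W$;
  \item apply a slot;
  \item swap $W$ and $D_x$.
  \end{enumerate}
  These steps return $W$ to $\ket{\bot}$. With the slots filled as
  stated, they act on the other registers as $GOG$, where
  \[
    G := \bigotimes_x (F_{\varphi_x})_{D_x} \ ,
    \qquad
    O := \sum_{x,z} \proj{x} \otimes U_{x,z} \otimes \proj{z}_{D_x} \ .
  \]
  Here we used that the two reflections on a register other than $D_x$
  cancel. The operator $G$ satisfies $G^2=I$, and it commutes with the
  other gates and the measurement of $\cA$. Hence the output is the
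  same as if the registers $D_x$ started in the states
  $F_{\varphi_x}\ket{\bot} = \psi_x$ and each query were replaced by
  $O$. In that circuit the registers $D_x$ serve only as controls in
  the standard basis, so they may be measured at the start. This gives
  independent values $f(x) \sim P_x$, and $O$ becomes the query to $f$.
\end{proof}

For $k \geq 0$, let $\Pi_k$ be the average of the $k+1$ cyclic shifts
of the factors of $\cH^{\otimes(k+1)}$. It is an orthogonal projector,
so $R_k := I - 2\Pi_k$ is unitary. Given a unit vector $\varphi$, let
$\cC_k$ be the channel on $\cH$ that appends $k$ copies of $\varphi$,
applies $R_k$, and discards the $k$ appended registers.

\begin{lemma} \label{lem:refl}
  For any unit vector $\varphi$, any $m \geq 2$, and any operator
  $\rho$ on $\cH$,
  \[
    F_\varphi \, \rho \, F_\varphi
  =
    c_0 \, \cC_0(\rho) + c_1 \, \cC_1(\rho) + c_m \, \cC_m(\rho) \ ,
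  \]
  where
  \[
    c_0 := \frac1m \ , \qquad
    c_1 := -\frac{4}{m-1} \ , \qquad
    c_m := \frac{(m+1)^2}{m(m-1)} \ .
  \]
  Moreover, $|c_0|+|c_1|+|c_m| = 1 + 8/(m-1)$.
\end{lemma}

\begin{proof}
  Let $a_k := (k-1)/(k+1)$. Write a vector as $v = b\varphi + v'$ with
  $v' \perp \varphi$. Then
  \[
    R_k (v \otimes \varphi^{\otimes k})
  =
    (a_k v' - b\varphi) \otimes \varphi^{\otimes k}
    - \varphi \otimes \frac{2}{k+1} \sum_{j=1}^k
      \varphi^{\otimes(j-1)} \otimes v' \otimes \varphi^{\otimes(k-j)} \ .
  \]
  In the second term, the vector on the appended registers is
  orthogonal to $\varphi^{\otimes k}$. Its squared norm is
  $4k\|v'\|^2/(k+1)^2 = (1-a_k^2)\|v'\|^2$. Put $\Phi := \proj{\varphi}$
  and $\bar\Phi := I - \Phi$. By linearity, $\cC_k = \cE_{a_k}$, where
  \[
    \cE_a(\rho)
  :=
    (a\bar\Phi - \Phi) \, \rho \, (a\bar\Phi - \Phi)
    + (1-a^2) \tr(\bar\Phi\rho) \, \Phi \ .
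  \]
  This is a polynomial of degree at most two in $a$, and
  $\cE_1(\rho) = F_\varphi \rho F_\varphi$. It therefore suffices to
  check that $\sum_k c_k a_k^j = 1$ for $j=0,1,2$. As $a_0=-1$ and
  $a_1=0$, these sums are
  \[
    \frac{(m-1) - 4m + (m+1)^2}{m(m-1)} \ , \qquad
    -\frac1m + \frac{m+1}{m} \ , \qquad
    \frac1m + \frac{m-1}{m} \ ,
  \]
  and each equals one. Finally, $\sum_k |c_k| = 1 + 2|c_1|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
  For a type $t$ of strings in $(\cZ \cup \{\bot\})^n$, let
  $\ket{t} \in \cH^{\otimes n}$ be the normalized uniform superposition
  of the strings of that type. The algorithm $\cB$ proceeds as follows.
  \begin{enumerate}
  \item Replace each input symbol by $\bot$, independently with
    probability $\frac12$. Prepare $\ket{t}$, where $t$ is the type of
    the resulting string. Divide the $n$ registers into $2q$ blocks of
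    size $m$.
  \item Choose $k_1,\ldots,k_{2q} \in \{0,1,m\}$ independently, with
    probabilities proportional to $|c_k|$. Let $\sigma$ be the sign of
    $\prod_j c_{k_j}$.
  \item Run $\tilde\cA$. In slot $j$, apply $R_{k_j}$ to $W$ and to
    $k_j$ registers of block $j$. Let $Y$ be the output.
  \end{enumerate}
  No step depends on the distribution of the input. The cost is
  bounded in Appendix~\ref{app:cost}.

  To prove~(a), suppose first that the $n$ registers are instead
  prepared in the state $\varphi^{\otimes n}$, where $\varphi$ encodes
  $P$. Slot $j$ then applies the channel $\cC_{k_j}$ to $W$. The
  probability of $(k_1,\ldots,k_{2q})$, multiplied by $\gamma\sigma$,
  is $\prod_j c_{k_j}$. Also, the probability of the output $y$ is
  linear in the channel placed in each slot. By Lemma~\ref{lem:refl},
  $\gamma\,\E[\sigma\one\{Y=y\}]$ is thus the probability of $y$ when
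  every slot applies $F_\varphi$. By Lemma~\ref{lem:comp}, this is
  $\Pr[\cA^f=y]$.

  This holds for every choice of the phases in~\eqref{eq:enc}, so it
  also holds when they are independent and uniform on $[0,2\pi)$. Let
  $r(t)$ be the probability that step~1 produces the type $t$ from an
  input with distribution $P^n$. Expanding the tensor power gives
  \[
    \varphi^{\otimes n}
  =
    \sum_t (-1)^{n-t_\bot} \,
      e^{\ii \sum_{z \in \cZ} t_z\theta_z} \sqrt{r(t)} \, \ket{t} \ .
  \]
  Distinct types differ in some count $t_z$ with $z \in \cZ$. Hence
  \[
    \E_\theta \, \proj{\varphi}^{\otimes n} = \sum_t r(t) \proj{t} \ .
  \]
  The right hand side is the state that $\cB$ actually prepares. This
  proves~(a).

  For~(b), fix $y$. For each table $f$, let $d(f)$ be the left hand
  side of~\eqref{eq:exact} minus the right hand side, where $\cA$
  queries this fixed table and $\cB$ receives $(f(1),\ldots,f(n))$.
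  By~(a), every distribution $P$ satisfies
  \[
    0
  =
    \sum_f P^N(f) \, d(f)
  =
    \sum_t \Bigl( \sum_{f \text{ of type } t} d(f) \Bigr)
      \prod_{z \in \cZ} P(z)^{t_z} \ ,
  \]
  where $t$ now runs over the types of tables. A homogeneous polynomial
  that vanishes on the probability simplex vanishes on the positive
  orthant, so all its coefficients are zero. (This is the uniqueness
  argument for symmetric unbiased estimators~\cite{Hal46}.) Thus $d$
  sums to zero over each type, and it has mean zero under every
  exchangeable distribution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}} \label{sec:dist}

For each position $x$, put
\[
  M_x := \frac{P_x+Q_x}{2} \ , \qquad
  u_x := \frac{P_x-Q_x}{P_x+Q_x} \ ,
\]
with $u_x := 0$ where $M_x$ vanishes. Then $P_x = M_x(1+u_x)$ and
$Q_x = M_x(1-u_x)$. In this subsection and in Appendix~\ref{app:prod},
$\E$ refers to $\bM := M_1 \times \cdots \times M_N$. Under $\bM$, the
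$u_x$ are independent random variables with values in $[-1,1]$ and mean
zero. For $\tau>0$, let
\[
  w_x(\tau)
:=
  \E \min\Bigl( \frac{u_x^2}{\tau^2}, \frac{|u_x|}{\tau} \Bigr)
=
  \frac{\E[u_x^2 \one\{|u_x| \leq \tau\}]}{\tau^2}
  + \frac{\E[|u_x| \one\{|u_x| > \tau\}]}{\tau} \ .
\]

We begin with the lower bound. In fact, $O(\sqrt n)$ queries recover
any fixed fraction below one of the distance carried by $n$ entries.

\begin{lemma} \label{lem:lower}
  There is a universal constant $C_0$ such that, for $0<\eta<1$, any
  set $S$ of $n \geq 1$ positions, and
  $q \geq C_0 \sqrt{n}\,\eta^{-1}\ln(2/\eta)$,
  \[
    \dist_q(\bP,\bQ) \geq (1-\eta) \, \dist(\bP_S,\bQ_S) \ .
  \]
\end{lemma}

\begin{proof}
  Both sides are continuous in the distributions, so we may assume
  that all probabilities are positive. Write
  $d := \dist(\bP_S,\bQ_S)$ and $\kappa := \eta/18$. For
  $z \in \cZ^S$, define
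  \[
    \ell_x := \frac12 \ln \frac{P_x(z_x)}{Q_x(z_x)} \ , \qquad
    L := \sum_{x \in S} \ell_x \ , \qquad
    V := \Bigl( \sum_{x \in S} \ell_x^2 \Bigr)^{1/2} \ .
  \]
  Then $u_x = \tanh \ell_x$, and
  \begin{equation} \label{eq:sinh}
    \frac{\bP_S(z)-\bQ_S(z)}{2}
  =
    \bM_S(z) \, \frac{\sinh L}{\prod_{x \in S} \cosh \ell_x} \ .
  \end{equation}
  Call $z$ \emph{bad} if $|L| \leq \kappa V$. We show that bad strings
  contribute little to $d$, and that the sign of $L$ can be found
  quickly on all other strings.

  The function $s \mapsto \ln\cosh\sqrt{s}$ is concave and vanishes at
  zero, so it is subadditive. Hence
  $\cosh V \leq \prod_{x \in S} \cosh\ell_x$, which also gives
  \[
    \tanh^2 V
  \leq
    1 - \prod_{x \in S} (1-u_x^2)
  \leq
    \min\Bigl(1, \sum_{x \in S} u_x^2\Bigr) \ .
  \]
  For bad $z$, convexity gives $|\sinh L| \leq \kappa \sinh V$.
  From~\eqref{eq:sinh} and Lemma~\ref{lem:prod}(ii), we get
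  \[
    b
  :=
    \frac12 \sum_{z \text{ bad}} |\bP_S(z)-\bQ_S(z)|
  \leq
    \kappa \, \E \tanh V
  \leq
    8 \kappa d \ .
  \]

  For fixed $z$ and uniform $x \in S$, the number $\ell_x$ has mean
  $L/n$ and standard deviation at most $V/\sqrt n$. One query to the
  table provides a query to the list $(\ell_x)_{x \in S}$. By
  Lemma~\ref{lem:mean}, $O(\sqrt n/\kappa)$ queries estimate $L/n$
  within $\kappa V/n$, with probability at least $2/3$. If $z$ is not
  bad, such an estimate has the sign of $L$. A majority vote over
  $O(\ln(1/\kappa))$ runs lowers the error probability to $\kappa$.

  Output $1$ if the vote is positive, and $0$ otherwise. Let $a(z)$ be
  the probability of the output $1$. By~\eqref{eq:sinh}, $L$ has the
  sign of $\bP_S(z)-\bQ_S(z)$. The advantage is therefore at least
  \[
    \frac12 \sum_z \bigl(\bP_S(z)-\bQ_S(z)\bigr)\bigl(2a(z)-1\bigr)
  \geq
    (1-2\kappa)(d-b) - b
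  \geq
    (1-18\kappa) \, d \ . \qedhere
  \]
\end{proof}

For the upper bound we need two estimates. They correspond to the
linear and the square root growth of the classical distance.

\begin{lemma} \label{lem:upper}
  Any product distributions $\bP$ and $\bQ$ satisfy
  \begin{align}
    \dist_q(\bP,\bQ)
    & \leq 93 \, q^2 \max_x \dist(P_x,Q_x) \ , \label{eq:lin} \\
    \dist_q(\bP,\bQ)
    & \leq 2\sqrt2 \, q \max_x
      \bigl\| \sqrt{P_x}-\sqrt{Q_x} \bigr\|_2 \ . \label{eq:hel}
  \end{align}
\end{lemma}

\begin{proof}
  Let $\lambda := \max_x \dist(P_x,Q_x)$. Since
  $\sum_z \min(P_x(z),Q_x(z)) \geq 1-\lambda$, there are distributions
  $T_x^0, T_x^1, T_x^2$ with
  \[
    P_x = (1-\lambda)T_x^0 + \lambda T_x^1 \ , \qquad
    Q_x = (1-\lambda)T_x^0 + \lambda T_x^2 \ .
  \]
  Draw all values $f_j(x) \sim T_x^j$ independently. Let $s$ be a
  further table with independent entries in $\{0,1,2\}$, and put
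  $f(x) := f_{s(x)}(x)$. Then $f \sim \bP$ if the entries of $s$ have
  distribution $(1-\lambda,\lambda,0)$, and $f \sim \bQ$ if they have
  distribution $(1-\lambda,0,\lambda)$. For fixed $f_0,f_1,f_2$, a
  query to $f$ is a query to $s$. Applying~\eqref{eq:iid} to $s$ and
  averaging over $f_0,f_1,f_2$ proves~\eqref{eq:lin}.

  For~\eqref{eq:hel}, let $\varphi_x$ and $\varphi'_x$ encode $P_x$ and
  $Q_x$ with all phases zero. Then
  \[
    \|F_{\varphi_x} - F_{\varphi'_x}\|
  \leq
    2\|\varphi_x-\varphi'_x\|
  =
    \sqrt2 \, \bigl\| \sqrt{P_x}-\sqrt{Q_x} \bigr\|_2 \ .
  \]
  Change the $2q$ slots of Lemma~\ref{lem:comp} one at a time. The
  final state vector moves by at most the right hand side
  of~\eqref{eq:hel}. The distance between two unit vectors bounds their
  trace distance, and hence the advantage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
  Write $\Delta := \Delta_{q^2}(\bP,\bQ)$.

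  For the lower bound, fix an integer $K \geq 2C_0\ln 4$ and let
  $n := \max(1,\lfloor q^2/K^2 \rfloor)$. Then
  $\dist_q(\bP,\bQ) \geq \frac12\Delta_n(\bP,\bQ)$. For $n=1$, a single
  classical query shows this. For $n>1$, it is Lemma~\ref{lem:lower}
  with $\eta=\frac12$. As $q^2 \leq 2K^2 n$, inequality~\eqref{eq:sub}
  gives $\dist_q(\bP,\bQ) \geq \Delta/(4K^2)$.

  We prove the upper bound with $C=761$. It is trivial unless $N>q^2$
  and $0<\Delta\leq\frac18$. Put $\tau := 4\Delta \leq \frac12$, and
  let $S$ consist of $q^2$ positions with the largest values of
  $w_x(\tau)$. By Lemma~\ref{lem:prod}(i), these values sum to less
  than one. Thus $w_x(\tau) \leq 1/q^2$ for $x \notin S$. For such $x$,
  define
  \[
    v_x := u_x\one\{|u_x|\leq\tau\} - \E[u_x\one\{|u_x|\leq\tau\}] \ .
  \]
  Since $\E v_x = 0$ and $|v_x| \leq 2\tau \leq 1$, both
  $P'_x := M_x(1+v_x)$ and $Q'_x := M_x(1-v_x)$ are probability
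  distributions. The difference $u_x-v_x$ is
  $u_x\one\{|u_x|>\tau\}$ minus its mean. Therefore
  \[
    \dist(P_x,P'_x) = \dist(Q_x,Q'_x)
  =
    \tfrac12 \E|u_x-v_x|
  \leq
    \tau \, w_x(\tau)
  \leq
    \tau/q^2 \ .
  \]
  Furthermore,
  \[
    \bigl\| \sqrt{P'_x}-\sqrt{Q'_x} \bigr\|_2^2
  =
    \E\Bigl[2 - 2\sqrt{1-v_x^2}\Bigr]
  \leq
    2 \, \E v_x^2
  \leq
    2\tau^2 w_x(\tau)
  \leq
    2\tau^2/q^2 \ .
  \]
  We pass from $\bP$ to $\bQ$ in four steps. First replace $P_x$ by
  $Q_x$ for all $x \in S$. This step has variational distance at most
  $\Delta$. Then, for all $x \notin S$ at once, replace $P_x$ by
  $P'_x$, then $P'_x$ by $Q'_x$, and then $Q'_x$ by $Q_x$. We
  use~\eqref{eq:lin} for the second and fourth steps,
  and~\eqref{eq:hel} for the third. The triangle inequality gives
  \[
    \dist_q(\bP,\bQ)
  \leq
    \Delta + 93\tau + 4\tau + 93\tau
  =
    761 \, \Delta \ . \qedhere
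  \]
\end{proof}

\appendix

\section{Appendix: Auxiliary Results}

\subsection{A Lower Bound for the Distance Between Products}
\label{app:prod}

We use the notation of Section~\ref{sec:dist}.

\begin{lemma} \label{lem:prod}
  Let $S \subseteq [N]$ and $d := \dist(\bP_S,\bQ_S)$.
  \begin{itemize}
  \item[(i)] If $0<\tau\leq1$ and $d \leq \tau/4$, then
    $\sum_{x \in S} w_x(\tau) < 1$.
  \item[(ii)] $\E \min\bigl(1, (\sum_{x \in S} u_x^2)^{1/2}\bigr) \leq 8d$.
  \end{itemize}
\end{lemma}

\begin{proof}
  For~(i), suppose that $w := \sum_{x \in S} w_x(\tau) \geq 1$, and put
  \[
    h_x := \frac{1}{2w} \cdot \frac{u_x}{\max(|u_x|,\tau)} \ .
  \]
  This is a nondecreasing function of $u_x$, and
  \[
    |h_x| \leq \frac12 \ , \qquad
    \sum_{x \in S} \E[u_x h_x] = \frac{\tau}{2} \ , \qquad
    \sum_{x \in S} \E h_x^2 \leq \frac14 \ .
  \]
  Let $\alpha_x$ and $\beta_x$ be the means of $e^{\ii h_x}$ under $P_x$
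  and $Q_x$. Since $\cos h \geq 1-h^2/2$ and $P_x,Q_x \leq 2M_x$, both
  have modulus at least $1-\E h_x^2$. With $(u'_x,h'_x)$ an independent
  copy of $(u_x,h_x)$,
  \[
    \alpha_x \bar\beta_x
  =
    \E\bigl[ (1+u_x)(1-u'_x) \, e^{\ii(h_x-h'_x)} \bigr] \ .
  \]
  This is an average of numbers of modulus one with arguments in
  $[-1,1]$. Its argument $\omega_x$ therefore lies in $[-1,1]$. By the
  symmetry between the two copies, the bound $\sin s \geq 0.8\,s$ on
  $[0,1]$, and $\E u_x=0$,
  \[
    \operatorname{Im}(\alpha_x\bar\beta_x)
  =
    \E\bigl[(u_x-u'_x)\sin(h_x-h'_x)\bigr]
  \geq
    0.8 \, \E\bigl[(u_x-u'_x)(h_x-h'_x)\bigr]
  =
    1.6 \, \E[u_xh_x] \ .
  \]
  Hence $\omega_x \geq 1.6\,\E[u_xh_x] \geq 0$, and
  $\sum_{x \in S}\omega_x \geq 0.8\,\tau$. Adding positions one at a
  time, we find $T \subseteq S$ such that
  $\omega := \sum_{x \in T}\omega_x$ lies in $[0.8\,\tau,\,1.8]$.

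  The numbers $A := \prod_{x \in T}\alpha_x$ and
  $B := \prod_{x \in T}\beta_x$ have modulus at least $\frac34$. They
  are the means of a single function of modulus one under $\bP_S$ and
  $\bQ_S$. Consequently
  \[
    2d
  \geq
    |A-B|
  \geq
    2\sqrt{|A||B|} \, \sin(\omega/2)
  \geq
    \tfrac32 \sin(0.4\,\tau)
  >
    \tau/2 \ ,
  \]
  which contradicts $d \leq \tau/4$.

  Part~(ii) is trivial if $d=0$ or $d>\frac14$. Otherwise take
  $\tau=4d$, so that $w<1$ by~(i). Split each $u_x$ according to
  whether $|u_x| \leq \tau$. By the triangle inequality and Jensen's
  inequality,
  \begin{align*}
    \E\Bigl(\sum_{x \in S} u_x^2\Bigr)^{1/2}
  & \leq
    \Bigl(\sum_{x \in S} \E[u_x^2\one\{|u_x|\leq\tau\}]\Bigr)^{1/2}
    + \sum_{x \in S} \E[|u_x|\one\{|u_x|>\tau\}] \\
  & \leq
    \tau\sqrt{w} + \tau w
  \leq
    8d \ . \qedhere
  \end{align*}
\end{proof}

\subsection{The Cost of the Simulation} \label{app:cost}

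Positions and values are written in binary. Three parts of $\cB$ need
an efficient implementation.

\emph{The state $\ket{t}$.} Prepare its registers in order. Register
$j$ receives the amplitude $\sqrt{r_z/(n-j+1)}$ on $z$, where $r_z$ is
$t_z$ minus the number of earlier registers holding $z$. Every string
of type $t$ then has amplitude $(\prod_z t_z!/n!)^{1/2}$. At most $n$
values have $t_z>0$, and they are known classically. Each register thus
needs at most $n$ rotations, each controlled by two integers between
$0$ and $n$. These integers are computed from the earlier registers and
then uncomputed.

\emph{The unitary $R_k$.} Prepare a counter in the uniform
superposition $\chi$ over $\{0,\ldots,k\}$. Shift the $k+1$ registers
cyclically by the value of the counter, apply $I-2\proj{\chi}$ to the
counter, and undo the controlled shift. On an eigenvector of the shift,
the first step leaves the counter in $\chi$ if the eigenvalue is one,
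and makes it orthogonal to $\chi$ otherwise. So the circuit applies
$R_k$ and restores the counter.

\emph{The registers $D_x$.} Whatever is applied to $W$ in the slots,
after $j$ queries the state is supported on basis vectors in which at
most $j$ of these registers differ from $\bot$. As in~\cite{Zha19}, we
store only the sorted list of those positions and their contents. The
controlled swap of $W$ and $D_x$ is a reversible classical operation on
this list, and has polynomial size.

\subsection{Quantum Mean Estimation}

We use the following special case of a theorem of Kothari and
O'Donnell~\cite[Theorem~1.1]{KO23}.

\begin{lemma} \label{lem:mean}
  For every integer $k \geq 1$ there is a quantum algorithm with the
  following property. It makes $O(k)$ queries to a list
  $y_1,\ldots,y_n$ of numbers from a known finite subset of
  $\mathbb{R}$. With probability at least $2/3$, its output is within
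  $s/k$ of the mean of the list, where $s$ is the standard deviation of
  the list. The algorithm needs no prior bound on $s$, and the implied
  constant is universal.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AA14}
S.~Aaronson and A.~Ambainis.
The need for structure in quantum speedups.
\emph{Theory of Computing}, 10:133--166, 2014.

\bibitem{AKVZ26}
A.~Avital, A.~Kontorovich, R.~Vershynin, and G.~Zou.
Total variation distance between product distributions: an analytic proxy.
arXiv:2609.21049, 2026.

\bibitem{BM26}
M.~Beckmann and C.~Majenz.
Quantum oracle distribution switching and applications to Falcon and ring signatures.
arXiv:2602.16268, 2026.

\bibitem{Bel19}
A.~Belovs.
Quantum algorithms for classical probability distributions.
In \emph{ESA}, 2019.

\bibitem{Cha19}
A.~Chailloux.
A note on the quantum query complexity of permutation symmetric functions.
In \emph{ITCS}, 2019.

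\bibitem{CMSZ19}
J.~Czajkowski, C.~Majenz, C.~Schaffner, and S.~Zur.
Quantum lazy sampling and game-playing proofs for quantum indifferentiability.
arXiv:1904.11477, 2019.

\bibitem{Hal46}
P.~R. Halmos.
The theory of unbiased estimation.
\emph{Annals of Mathematical Statistics}, 17:34--43, 1946.

\bibitem{HRS16}
A.~H\"ulsing, J.~Rijneveld, and F.~Song.
Mitigating multi-target attacks in hash-based signatures.
In \emph{PKC}, 2016.

\bibitem{JLS18}
Z.~Ji, Y.-K. Liu, and F.~Song.
Pseudorandom quantum states.
In \emph{CRYPTO}, 2018.

\bibitem{KO23}
R.~Kothari and R.~O'Donnell.
Mean estimation when you have the source code; or, quantum Monte Carlo methods.
In \emph{SODA}, 2023.

\bibitem{LMR14}
S.~Lloyd, M.~Mohseni, and P.~Rebentrost.
Quantum principal component analysis.
\emph{Nature Physics}, 10:631--633, 2014.

\bibitem{Ren05}
R.~Renner.
On the variational distance of independently repeated experiments.
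arXiv:cs/0509013, 2005.

\bibitem{TWZ25}
E.~Tang, J.~Wright, and M.~Zhandry.
Conjugate queries can help.
Preprint, 2025.

\bibitem{TBG17}
K.~Temme, S.~Bravyi, and J.~M. Gambetta.
Error mitigation for short-depth quantum circuits.
\emph{Physical Review Letters}, 119:180509, 2017.

\bibitem{WKHY25}
K.~Wada, J.~Kato, H.~Harada, and N.~Yamamoto.
State-to-Hamiltonian conversion with a few copies.
Preprint, 2025.

\bibitem{Zha12}
M.~Zhandry.
How to construct quantum random functions.
In \emph{FOCS}, 2012.

\bibitem{Zha19}
M.~Zhandry.
How to record quantum queries, and applications to quantum indifferentiability.
In \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
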